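# Double Scaling Limits of the Disk-Annulus Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a large complex matrix with density proportional to $e^{-N\,\mathrm{tr}\,V(\phi^\dagger\phi)}$ fill a disk or an annulus, and the annulus is born with a hole of positive radius. We resolve this jump at finite $N$. For any convergent sequence of confining polynomial potentials of fixed degree along which an explicit order parameter stays bounded, we find all limits of the eigenvalue process in the hole. The non-empty ones are zero sets of determinants of $M\times M$ Gaussian power series, and a new process obtained from these as $M\to\infty$. For the potentials $(1-\delta)V$, with $V$ a regular one-cut critical potential, we prove that the transition has two critical windows. When $\delta$ is of order $N^{-2/3}$ the interior of the hole is still empty, its radius obeys a conditioned Tracy–Widom law on the scale $N^{-1/3}\log N$, and its edge is a mixture of explicit determinantal processes. The hole fills only when $\delta$ is of order $N^{-1/2}$. The case $M=\infty$ occurs in the quartic ensemble, and finite $M$ occurs in the sextic ensemble.

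## 1. Introduction

Feinberg and Zee [1] discovered that the eigenvalues $z_1,\dots,z_N$ of a complex $N\times N$ matrix drawn from
$$P(\phi)=\frac1Z\,e^{-N\,\mathrm{tr}\,V_N(\phi^\dagger\phi)}\tag{1.1}$$
occupy a single ring as $N\to\infty$. Feinberg, Scalettar and Zee [2] then examined how a disk turns into an annulus. Let $\sigma_1\le\dots\le\sigma_N$ be the eigenvalues of $\phi^\dagger\phi$, and let $\langle\cdot\rangle$ be the average over their limiting density $\tilde\rho$. The inner radius is
$$R=\langle\sigma^{-1}\rangle^{-1/2},\tag{1.2}$$
and the eigenvalue density at the inner edge is inversely proportional to the variance of $\sigma^{-1}$. It was observed in [2] that when the support of $\tilde\rho$ reaches the origin, $R$ stays positive while this variance diverges. So at $N=\infty$ the smallest modulus $r_{\min}=\min|z_i|$ should jump from $R$ to $0$. At finite $N$ its law is continuous in the couplings. Our purpose is to find what lies inside the jump.

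The single ring theorem is now rigorous [3, 4], and it has been sharpened to convergence of the support [5] and to a local law [6]. There are exact relations between eigenvalues and singular values [7, 8], and the breakdown of the theorem near normal matrices has been explored [9]. Critical non-hermitean statistics are known for deformed Ginibre matrices [10] and for Coulomb gases [11]. We know of no earlier scaling limit for the eigenvalues of (1.1) at the disk-annulus transition.

Throughout, $V_N\to V$ coefficientwise, where $V_N$ and $V$ are real polynomials of one degree $\ge1$ with positive leading coefficients. Point processes converge in law for the vague topology. Our order parameter is
$$\nu_N=\mathbb E\,\mathrm{tr}\,V_N'(\phi^\dagger\phi)>0 .\tag{1.3}$$
The limit of $\nu_N/N$ is the quantity called $\rho(0)/2$ in [2], which is positive in the disk phase.

Let $G_0,G_1,\dots$ be independent $M\times M$ matrices of independent standard complex Gaussians. For $\theta>0$, let $\Xi_{M,\theta}$ be the zero set in $|z|<1$ of
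$$\det\Big(G_0+\sqrt\theta\,\sum_{n\ge1}z^nG_n\Big).\tag{1.4}$$
It is empty for $M=0$. We shall prove that for $\tau>0$ the limit $\Xi_\tau=\lim_{M\to\infty}\Xi_{M,\tau/M}$ exists, and that
$$\mathbb E\,\#\{z\in\Xi_\tau:|z|<r\}=\frac{\tau r^2}{(1-r^2)^2}.\tag{1.5}$$
The first theorem needs no assumption on the number of cuts or on the order of criticality.

**Theorem 1.** *Suppose that $\nu_N\to\nu<\infty$. Then $\langle\sigma^{-1}\rangle<\infty$. Put*
$$\tau=\nu R^2,\qquad\theta=2+R^2V'(0).$$
*The points $z_i/R$ converge in law in the open unit disk, and exactly one of the following holds.*

1. *$\tau=0$, and the limit is empty.*
2. *$\tau>0$ and $\theta=0$, and the limit is $\Xi_\tau$.*
3. *$\tau>0$ and $\theta>0$, and the limit is $\Xi_{M,\theta}$. Here $M$ is an independent random integer with values in $\{\lfloor\tau/\theta\rfloor,\lceil\tau/\theta\rceil\}$ and mean $\tau/\theta$.*

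*If instead $\nu_N\to\infty$, the points $\sqrt{\nu_N}\,z_i$ converge to the infinite Ginibre process of density $1/\pi$.*

The second theorem follows the edge of the hole through the transition described in [2]. Call $V$ *regular critical* if
$$\tilde\rho(\sigma)=\frac1\pi\,h(\sigma)\sqrt{\sigma(b-\sigma)},\qquad0\le\sigma\le b,\tag{1.6}$$
where the polynomial $h$ is positive on $[0,b]$ and $\int_b^\sigma h(x)\sqrt{x(x-b)}\,dx>0$ for all $\sigma>b$. Put $\kappa=h(0)\sqrt b$.

The edge limits are labelled by entire functions
$$\Psi(t)=e^{ct-vt^2/2}\prod_j(1+\alpha_jt)e^{-\alpha_jt},\tag{1.7}$$
with $c\in\mathbb R$, $v\ge0$, $\alpha_1\ge\alpha_2\ge\dots\ge0$ and $0<v+\sum\alpha_j^2<\infty$. Let $W$ be the density of $c+\sqrt v\,\mathsf g+\sum\alpha_j(\mathsf e_j-1)$, where $\mathsf g$ is standard normal, the $\mathsf e_j$ are standard exponential, and all are independent. Thus $\int e^{-ty}W(y)\,dy=1/\Psi(t)$ for $t\ge0$. Put $y_*=\lim_{t\to\infty}t^{-1}\log\Psi(t)\ge-\infty$. We write $\mathcal X(\Psi)$ for the determinantal process on $\{2\,\mathrm{Re}\,\zeta>y_*\}$ whose kernel with respect to area is
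$$\mathcal K(\zeta,\zeta')=\frac1\pi\sqrt{W(2\,\mathrm{Re}\,\zeta)\,W(2\,\mathrm{Re}\,\zeta')}\int_0^\infty\Psi(t)\,e^{-t(\zeta+\bar\zeta')}\,dt .\tag{1.8}$$

Finally, let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy process, so that $\mathfrak a_1$ has the GUE Tracy–Widom distribution function $F_2$. Let $\mathfrak b_1<\mathfrak b_2<\cdots$ be such that $\{4\mathfrak b_j\}$ is the Bessel process of index $0$. Then $\mathfrak b_1$ is standard exponential.

**Theorem 2.** *Let $V$ be regular critical and $V_N=(1-\delta)V$ with $\delta=\delta_N\to0$. Put $\tau_N=N\delta^2R^2/b$.*

*(a) Suppose that $2\kappa^{-1/3}b^{-1/2}N^{2/3}\delta\to s\in\mathbb R$, and put $\epsilon=\kappa^{2/3}R^2N^{-1/3}$. Let $x_j=-s-\mathfrak a_j$, conditioned on $x_1>0$. The limit*
$$c=\lim_{u\to\infty}\Big[\sum_j\Big(\frac1{x_j}-\frac1{x_j+u}\Big)-\sqrt u\,\Big]$$
*exists in probability. Put $\Psi(t)=e^{ct}\prod(1+t/x_j)e^{-t/x_j}$. The points $-\epsilon^{-1}\log(z_i/R)$ converge in law on $\mathbb C$ to the process which, given $\Psi$, is $\mathcal X(\Psi)$. Moreover*
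$$\frac{\epsilon\log(1/\epsilon)}{1-r_{\min}^2/R^2}\ \Longrightarrow\ x_1,\tag{1.9}$$
*where $\mathbb P(x_1>x)=F_2(-s-x)/F_2(-s)$ for $x\ge0$.*

*(b) Suppose that $N^{-2/3}\ll\delta\ll N^{-1/2}$, and put $\epsilon=\tau_N$. The same convergence holds on $\mathrm{Re}\,\zeta>0$ with $\Psi(t)=\prod(1+t/\mathfrak b_j)$. The left side of (1.9) converges to a standard exponential variable.*

*(c) If $\delta>0$ and $\tau_N\to\tau\in(0,\infty)$, the points $z_i/R$ converge in the unit disk to $\Xi_\tau$. The ratio $r_{\min}/R$ converges in law to the smallest modulus in $\Xi_\tau$, which lies in $(0,1)$ almost surely.*

*(d) If $\delta>0$ and $\tau_N\to\infty$, the points $\sqrt{\tau_N}\,z_i/R$ converge to the infinite Ginibre process.*

Thus the hole survives the whole window $\delta\asymp N^{-2/3}$ in which $\phi^\dagger\phi$ changes phase. We do not treat the annular range $N^{2/3}\delta\to-\infty$.

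Several ingredients have precedents. For $\theta=1$ the zeros of (1.4) are the determinantal processes of Peres and Virág [12] and Krishnapur [13]. Krishnapur obtained such series from unitary matrices with finitely many singular values set by hand to order $N^{-1/2}$; see [14, 15] for rank one. Kernels resembling (1.8), with polynomial $\Psi$ and a bounded range of $t$, describe finite rank contractions of unitary matrices [16]. On the hermitean side, Claeys and Kuijlaars [17] analyzed the window $N^{-2/3}$, and Bertola and Lee [18] found finite Laguerre ensembles at the birth of a cut at a hard edge. The parameters in (1.7) are those of Olshanski and Vershik [19]. The function in part (a) is a conditioned analog of the stochastic Airy function [20].

Section 2 expresses eigenvalue correlations through the principal minors of $(\phi^\dagger\phi)^{-1}$. Section 3 finds the limits in the hole and at its boundary when the singular values are prescribed. Section 4 determines the small singular values of (1.1) and proves Theorem 1. Section 5 proves Theorem 2, using an estimate from the Appendix. Section 6 applies the results to the quartic and sextic ensembles.

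## 2. The Method of Principal Minors

In this section and the next, the $\sigma_i>0$ are deterministic and $\phi=U_1\,\mathrm{diag}(\sqrt{\sigma_i})\,U_2$, with independent Haar unitary factors. The ensemble (1.1) is a mixture of these. Put $a_i=1/\sigma_i$, $A=\mathrm{diag}(a_i)$ and $B=(\phi^\dagger\phi)^{-1}=U^\dagger AU$, with $U$ Haar distributed.

Let $D_k$ be the leading $k\times k$ minor of $B$, with $D_0=1$. The *pivots* of $B$ are
$$p_k=D_{k+1}/D_k,\qquad0\le k<N.$$
Put $Z_k=p_k^{-1/2}e^{i\vartheta_k}$, with independent uniform phases $\vartheta_k$. The next lemma extends Kostlan's observation [21] for Gaussian matrices. The form of the eigenvalue density used in its proof appears in [7].

**Lemma 2.1.** *The multisets $\{|z_i|\}$ and $\{|Z_k|\}$ have the same law. For bounded $f$,*
$$\mathbb E\!\!\sum_{i_1,\dots,i_n\ \mathrm{distinct}}\!\!f(z_{i_1},\dots,z_{i_n})=\!\!\sum_{k_1,\dots,k_n\ \mathrm{distinct}}\!\!\mathbb E\Big[f(Z_{k_1},\dots,Z_{k_n})\det\big(\bar Z_{k_i}^{\,k_j-k_i}\big)_{i,j=1}^n\Big].\tag{2.1}$$
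*If $|f|\le f_+$ with $f_+$ symmetric, each summand on the right is at most $n!\,\mathbb Ef_+(Z_{k_1},\dots,Z_{k_n})$ in modulus. For $k_1<\dots<k_n$,*
$$\mathbb Ef(p_{k_1},\dots,p_{k_n})=\mathbb E\Big[f(p_0,\dots,p_{n-1})\prod_{i=1}^np_{i-1}^{\,i-1-k_i}\,\frac{D_{k_i+n+1-i}}{D_n}\Big].\tag{2.2}$$

*Proof.* By weak approximation we may assume that $\phi$ has a continuous bi-unitarily invariant density $P$, supported in a fixed compact set of invertible matrices. Put
$$H(z_0,\dots,z_{N-1})=\text{const}\int P\big(\mathrm{diag}(z_{N-1},\dots,z_0)+T\big)\,dT,$$
where $T$ is strictly upper triangular. This function depends only on the moduli.

It is also symmetric. Exchanging the diagonal entries of a triangular $2\times2$ block preserves its singular values. The exchange is therefore effected by unitary transformations of two adjacent rows and columns, and these act isometrically on the other entries of $T$.

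Write $\phi=U'\Lambda$ with $U'$ unitary and $\Lambda$ upper triangular. The Jacobian is $\prod|\Lambda_{jj}|^{2(N-j)}$. The trailing $k\times k$ minor of $B$ is the product of the last $k$ numbers $|\Lambda_{jj}|^{-2}$, and trailing and leading minors have the same joint law. So, with the constant chosen properly, $(Z_k)$ has density $H\prod|z_k|^{2k}$. By the Schur decomposition, the eigenvalues have density $H\,|\Delta(z)|^2/N!$, where $\Delta$ is the Vandermonde determinant.

Expand $|\Delta|^2=\sum\pm\prod z_i^{k_i}\bar z_i^{k_i'}$. Integrating out the phase of a variable forces $k_i'=k_i$. Doing so for all variables proves the first claim, and doing so for $N-n$ of them proves (2.1). The bound on a summand follows from
$$2\prod|z_i|^{k_i+k_i'}\le\prod|z_i|^{2k_i}+\prod|z_i|^{2k_i'}.$$

The density of the pivots is $\prod p_j^{-j}$ times a symmetric function. Hence, for a permutation $\pi$, the law of $(p_{\pi(j)})_j$ has density $\prod p_j^{\,j-\pi(j)}$ relative to that of $(p_j)_j$. Let $\pi$ list $k_1,\dots,k_n$ first and then the other indices in increasing order. For $j\ge n$ we have $j-\pi(j)=\#\{i:j<k_i+n+1-i\}$, which gives (2.2). ∎

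We also need two moments of $D_k$. Let $e_k$ be the elementary symmetric polynomials. The functions $D_k$ and $D_k^2$ are highest weight matrix elements of $B$ in the irreducible representations with characters $e_k$ and $e_k^2-e_{k-1}e_{k+1}$. By Schur's lemma their means are the normalized characters. Therefore
$$m_k:=\mathbb ED_k=\frac{e_k(a)}{\binom Nk},\qquad\mathrm{Var}\,D_k=\frac{k(N-k)}{N+1}\,\big(m_k^2-m_{k-1}m_{k+1}\big).\tag{2.3}$$
By Newton's inequalities $\log m_k$ is concave in $k$, so $m_k^{1/k}$ decreases (Maclaurin's inequality). Taking $n=1$ and $f(p)=p^{k+1}$ in (2.2) gives $\mathbb Ep_k^{k+1}=m_{k+1}$. Hence
$$\mathbb P(p_k\ge x)\le m_{k+1}\,x^{-k-1}.\tag{2.4}$$

## 3. The Hole and Its Boundary at Fixed Singular Values

Let $\xi_1,\xi_2,\dots$ be independent vectors of independent standard complex Gaussians. Let $X$ be the $N\times n$ matrix whose rows are the $\xi_i^\dagger/\sqrt N$, truncated to length $n$. The first $n$ columns of $U$ may be realized as $X(X^\dagger X)^{-1/2}$, and $X^\dagger X\to1$ for fixed $n$.

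### 3.1 The Hole

**Proposition 3.1.** *Suppose that $a_i/N\to\beta_i$ for each $i$ and $\sum a_i/N\to\gamma+\sum\beta_i<\infty$. Assume that $\gamma>0$ or that all $\beta_i>0$. Then the eigenvalues converge in law in $|z|<\gamma^{-1/2}$ to a process $\Xi(\gamma,\beta)$, whose law is continuous in such $(\gamma,\beta)\in[0,\infty)\times\ell^1$. Its moduli are distributed as the inverse square roots of the pivots of $\gamma+\sum\beta_i\xi_i\xi_i^\dagger$. If exactly $M<\infty$ of the $\beta_i$ are non-zero, it is the zero set of*
$$\det\Big(1-\mathrm{diag}(\sqrt{\beta_i})\sum_{n\ge1}\gamma^{(n-1)/2}z^nG_n\Big).\tag{3.1}$$

*Proof.* We have $X^\dagger AX=\sum(a_i/N)\xi_i\xi_i^\dagger$. The terms with $i>J$ contribute entries of variance $\sum_{i>J}(a_i/N)^2$, which is small for large $J$. So, as in [19], each corner of $B$ converges in law to the corresponding corner of $\gamma+\sum\beta_i\xi_i\xi_i^\dagger$. The latter is positive definite, so any fixed number of pivots converge jointly.

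Given $\eta>0$, choose $J$ such that the mean of $a_{J+1},\dots,a_N$ is eventually below $\gamma+\eta$. Now $m_k$ is the mean of $\prod_{i\in I}a_i$ over a uniformly random $k$-subset $I$, and $I$ contains a given $j$-set with probability at most $(k/N)^j$. Maclaurin's inequality for the indices above $J$ gives
$$m_k\le(\gamma+\eta)^k\prod_{i\le J}\Big(1+\frac{k\,a_i}{N(\gamma+\eta)}\Big).$$
By (2.4), for each $r'<\gamma^{-1/2}$ and all large $N$,
$$\mathbb P(|Z_k|\le r)\le C\,(r/r')^{2k+2}\qquad\text{for all }k\text{ and }r.\tag{3.2}$$

By Lemma 2.1, the number of eigenvalues in $|z|\le r<r'$ has mean $O(r^2)$ and uniformly exponential tails. For continuous $f$ with compact support in the $n$-th power of the punctured disk, (3.2) dominates the sum (2.1), and each summand converges. The limiting correlation measures determine the limit law, because of the exponential tails. This proves the convergence and the description of the moduli. The same argument proves continuity, since (3.2) holds uniformly along a convergent sequence of parameters.

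For the last claim, scale to $\gamma=1$ and choose $\sqrt{a_i}=1+\sqrt{N\beta_i}$. The eigenvalues of $\phi$ are distributed as the zeros of
$$\det(1-zUA^{1/2})=\det(1-zU)\,\det\Big(1-\mathrm{diag}(\sqrt{\beta_i})\sum_{n\ge1}z^n\sqrt N\,[U^n]_{M\times M}\Big).$$
The corners $\sqrt N[U^n]_{M\times M}$ converge jointly to the $G_n$ [13, Lemma 10]. Conjugation invariance and $\mathbb E|\mathrm{tr}\,U^n|^2\le N$ give $N\,\mathbb E|(U^n)_{ij}|^2\le2$. So the series converges in law, locally uniformly in $|z|<1$, and Hurwitz's theorem applies. ∎

On the circle $|z|=r$, the series in (3.1) is a Gaussian matrix with entries of variance $(r^{-2}-\gamma)^{-1}$. By Jensen's formula,
$$\mathbb E\sum_{z\in\Xi(\gamma,\beta)}\log^+\frac{r^2}{|z|^2}\quad\text{depends on }(\gamma,r)\text{ only through }r^{-2}-\gamma.\tag{3.3}$$
Continuity and (3.2) extend this to all parameters allowed in the proposition.

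### 3.2 The Boundary

Let $R>0$ and $\epsilon>0$ be numbers, possibly depending on $N$, and write $R^2a_i=1+N\epsilon\,\alpha_i^{(N)}$. For $\Psi$ as in (1.7), assume
$$\begin{gathered}\epsilon\to0,\qquad\liminf N\epsilon^2>0,\\ \alpha_j^{(N)}\to\alpha_j,\qquad\sum_i\alpha_i^{(N)}\to c,\qquad\sum_i(\alpha_i^{(N)})^2\to v+\sum_j\alpha_j^2.\end{gathered}\tag{3.4}$$
The $\alpha_i^{(N)}$ decrease in $i$ and exceed $-1/(N\epsilon)$, which tends to $0$. Hence $\Psi_N(t)=\prod(1+\alpha_i^{(N)}t)$ converges to $\Psi$ locally uniformly.

**Proposition 3.2.** *Under (3.4), the points $-\epsilon^{-1}\log(z_i/R)$ converge in law to $\mathcal X(\Psi)$ on $\{2\,\mathrm{Re}\,\zeta>y_*\}$.*

*Proof.* Scale to $R=1$ and put $y_k=\epsilon^{-1}\log p_k$.

*Step 1: if $\epsilon k\to t>0$, then $D_k\to\Psi(t)$ in probability.* Expanding $e_k(a)$ gives
$$m_k=\sum_j\frac{k(k-1)\cdots(k-j+1)}{N(N-1)\cdots(N-j+1)}\,(N\epsilon)^j\,e_j(\alpha^{(N)}).$$
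The coefficient of $e_j$ lies in $[0,(k\epsilon)^j]$ and tends to $t^j$. Cauchy's estimates for $\Psi_N$ dominate the sum, so $m_k\to\Psi(t)$.

Thus $\log m_k$, interpolated linearly in the variable $\epsilon k$, is a concave function converging to the smooth function $\log\Psi$. Its left and right slopes then have the same limit, so $m_k^2-m_{k-1}m_{k+1}=o(\epsilon)$. By (2.3), $\mathrm{Var}\,D_k\to0$.

*Step 2: the joint law of distant pivots.* The $n\times n$ corner of $(B-1)/\epsilon$ is
$$(X^\dagger X)^{-1/2}\Big(\sum_i\alpha_i^{(N)}\xi_i\xi_i^\dagger\Big)(X^\dagger X)^{-1/2}.$$
The middle factor is tight. Its diagonal entries are independent, with characteristic function $1/\Psi_N(-it)$. So $y_0,\dots,y_{n-1}$ converge to independent variables with density $W$.

Let $\epsilon k_i\to t_i$, with distinct $t_i>0$. For bounded continuous $f\ge0$, identity (2.2), Step 1 and Fatou's lemma give
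$$\liminf\mathbb Ef(y_{k_1},\dots,y_{k_n})\ge\int f(y)\prod_i\Psi(t_i)\,e^{-t_iy_i}\,W(y_i)\,dy_i.\tag{3.5}$$
The measure on the right has mass one, so it is the weak limit of the law of $(y_{k_i})$.

*Step 3: summation.* Fix $y>y_*$. Choose $t_0,\eta>0$ with $\log\Psi(t_0)<t_0(y-2\eta)$. Step 1, the monotonicity of $m_k^{1/k}$ and (2.4) give $\mathbb P(y_k\ge y)\le Ce^{-\eta\epsilon k}$ for all $k$.

Write $Z_k=e^{-\epsilon\zeta_k}$. Then $\mathrm{Re}\,\zeta_k=y_k/2$, and $\mathrm{Im}\,\zeta_k$ is independent and uniform with density $\epsilon/2\pi$. Let $f$ be a continuous function of $n$ variables $\zeta$, with compact support in $\{2\,\mathrm{Re}\,\zeta>y\}^n$. By Lemma 2.1 the summand of (2.1) is $O(\epsilon^ne^{-\eta\epsilon\max k_i})$. Dominated convergence and (3.5) show that (2.1) tends to
$$\frac1{\pi^n}\int d^2\zeta\,f(\zeta)\int_{\mathbb R_+^n}dt\,\det\big(e^{-(t_j-t_i)\bar\zeta_i}\big)\prod_i\Psi(t_i)\,e^{-t_i(\zeta_i+\bar\zeta_i)}\,W(2\,\mathrm{Re}\,\zeta_i).$$
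Integrating over $t_j$ in the $j$-th column gives $\int f\det\mathcal K(\zeta_i,\zeta_j)\,d^2\zeta$. The kernel is positive semidefinite and locally bounded, so these correlation functions are at most $C^n$ on compact sets. Convergence in law follows. ∎

For $\Psi=e^{-t^2/2}$, (1.8) is the Ginibre edge kernel. The $\alpha_j$ appear when a few terms carry a positive share of the variance of $\sigma^{-1}$. This is the microscopic counterpart of the divergence noticed in [2].

### 3.3 The Radius of the Hole

**Proposition 3.3.** *Under (3.4) with $\alpha_1>0$,*
$$\frac{1-r_{\min}^2/R^2}{\epsilon\log(1/\epsilon)}\to\alpha_1\quad\text{in probability}.$$

*Proof.* Take $R=1$. By Lemma 2.1, $r_{\min}^{-2}$ has the law of $\max p_k$.

*Upper bound.* Each pivot is at most the corresponding diagonal entry of $B$. That entry has the law of $1+\epsilon\sum\alpha_i^{(N)}N\mathsf e_i/\sum_j\mathsf e_j$. The sum $\sum_{j\le N}\mathsf e_j$ has mean $N$ and is independent of the ratios $\mathsf e_i/\sum\mathsf e_j$. So Jensen's inequality gives
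$$\mathbb Ee^{t(p_k-1)/\epsilon}\le1/\Psi_N(-t)\le C\qquad\text{for fixed }0<t<1/\alpha_1.$$
Put $y=(\alpha_1+\eta)\log(1/\epsilon)$ with $\eta>0$, and choose $t$ with $t(\alpha_1+\eta)>1$. Use this bound for $k\le C'/\epsilon$. For larger $k$ use (2.4), with $m_{k+1}\le m_1^{k+1}$ and $m_1=1+O(\epsilon)$. We obtain
$$\sum_k\mathbb P(p_k\ge1+\epsilon y)=O\big(\epsilon^{-1}e^{-ty}+\epsilon^{-1}e^{-C'y/2}\big),$$
which tends to zero if $C'\alpha_1>2$.

*Lower bound.* Take $X$ with $n=\lfloor1/(\epsilon\log(1/\epsilon))\rfloor$ columns $X_0,\dots,X_{n-1}$, and now obtain the first $n$ columns of $U$ from it by Gram–Schmidt. Then $p_k\ge\hat p_k/\|X_k\|^2$, where $\hat p_k$ are the pivots of $Y=X^\dagger AX$.

Let $g^\dagger$ be the first row of $X$, and write $Y=a_1gg^\dagger+Y'$, with $Y'$ independent of $g$. We have $\sum a_i/N=1+O(\epsilon)$ and $\sum(a_i/N)^2=O(\epsilon^2)$. So all entries of $Y-1$ and $Y'-1$ have second moment $O(\epsilon^2)$. In particular $\|Y-1\|=O_P(n\epsilon)\to0$.

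Let $k$ maximize $|g_k|$. Then $N|g_k|^2=\log n+O_P(1)$ and $N\|g\|^2=O_P(n)$. Since $k$ is independent of the other rows of $X$,
$$Y_{kk}=1+\frac{a_1}N\log n+O_P(\epsilon),\qquad\sum_{j\ne k}|Y_{jk}|^2=O_P(\epsilon^2n\log n)=O_P(\epsilon),$$
and $\|X_k\|^2=1+O_P(N^{-1/2})=1+O_P(\epsilon)$. The Schur complement formula gives $\hat p_k=Y_{kk}-O_P(\epsilon)$. As $a_1/N\sim\alpha_1\epsilon$ and $\log n\sim\log(1/\epsilon)$, this is the required bound. ∎

## 4. Phase Transitions for a General Potential

We return to (1.1). The $\sigma_i$ form a Dyson gas on $[0,\infty)$, with density proportional to $\Delta(\sigma)^2\prod e^{-NV_N(\sigma_i)}$. We use the following standard facts.

- The mean empirical measure converges, with all its moments, to the equilibrium density $\tilde\rho$ of $V$. A closed set on which the effective potential $V(x)-2\langle\log|x-\sigma|\rangle$ exceeds its minimum is occupied with exponentially small probability [22, 23].
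- The gas is determinantal with a projection kernel. Its number of points in an interval is a sum of independent Bernoulli variables, whose means are the eigenvalues of the restricted kernel [24].
- For bounded $f$ (real in the second inequality), the determinantal form gives
$$\mathrm{Var}\sum f(\sigma_i)\le\mathbb E\sum|f(\sigma_i)|^2,\qquad\mathbb Ee^{\sum f(\sigma_i)}\le\exp\mathbb E\sum\big(e^{f(\sigma_i)}-1\big).\tag{4.1}$$

### 4.1 The Loop Equation

Integrating $\sum\partial/\partial\sigma_i$ by parts shows that $N\nu_N$ is the one-point density of the gas at $0$. In particular $\nu_N>0$. Put
$$F_N(w)=\frac1N\sum_i\frac1{w-\sigma_i},\qquad Q_N(w)=\frac{V_N'(w)^2}4-\mathbb E\,\frac1N\sum_i\frac{V_N'(w)-V_N'(\sigma_i)}{w-\sigma_i}.$$
The polynomials $Q_N$ converge to a polynomial $Q$. Integrating the vector field $\sum(w-\sigma_i)^{-1}\partial/\partial\sigma_i$ by parts, and keeping the boundary term, gives
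$$\mathbb E\Big(F_N(w)-\tfrac12V_N'(w)\Big)^2=Q_N(w)-\frac{\nu_N}{Nw},\qquad w\notin[0,\infty).\tag{4.2}$$

For $0<y\le1$ put $s_N(y)=\frac12V_N'(-y)-\mathbb EF_N(-y)$. The elementary inequality
$$\frac1{(x+y)^2}\le\frac2y\Big(\frac1{x+y/2}-\frac1{x+y}\Big),\qquad x\ge0,\ y>0,\tag{4.3}$$
together with (4.1) and (4.2), yields
$$0\le Q_N(-y)+\frac{\nu_N}{Ny}-s_N(y)^2\le\frac2{Ny}\big(s_N(y/2)-s_N(y)+O(y)\big).\tag{4.4}$$

### 4.2 The Smallest Singular Values

Section 3 requires the smallest $\sigma_i$ jointly with the full sum $\sum1/\sigma_i$. For a scale $\omega=\omega_N$, put
$$x_i^{(N)}=\omega\sigma_i,\qquad S_N(u)=\frac{NV_N'(0)}{2\omega}+\sum_i\frac1{x_i^{(N)}+u}.$$

**Lemma 4.1.** *Suppose that $N/\omega^2\to0$ and that, for all $u>0$,*
$$\frac{N^2}{\omega^2}Q_N\Big(-\frac u\omega\Big)+\frac{N\nu_N}{\omega u}\ \to\ \mathcal R(u)=\lambda_1u+\lambda_0+\frac{\lambda_{-1}}u.\tag{4.5}$$
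*Then $\big(S_N(0),(1/x_i^{(N)})_i\big)$ is tight in $\mathbb R\times\ell^2$. Let $\big(S(0),(1/x_i)_i\big)$ be a subsequential limit, discard the points $x_i=\infty$, and put $S(u)=S(0)-\sum\big(\frac1{x_i}-\frac1{x_i+u}\big)$. Then, for $u>0$, $\mathbb ES_N(u)\to\mathbb ES(u)$ and*
$$\mathbb ES(u)^2=\mathcal R(u),\qquad\mathrm{Var}\,S(u)\le\frac2u\big(\mathbb ES(u/2)-\mathbb ES(u)\big).\tag{4.6}$$
*For all but countably many $L$, the law of the points in $[0,L]$ is unchanged if the same number of points is redrawn from the density proportional to $\Delta^2\prod\chi_L$ on $[0,L]$, where*
$$\chi_L(x)=\exp\Big[-2x\Big(S(0)-\sum_{x_j\le L}\frac1{x_j}\Big)\Big]\prod_{x_j>L}\Big(1-\frac x{x_j}\Big)^2e^{2x/x_j}.\tag{4.7}$$

*Proof.* Take $w=-u/\omega$ in (4.2). Replacing $V_N'(w)$ by $V_N'(0)$ shifts $S_N(u)$ by $O(N/\omega^2)$, so $\mathbb ES_N(u)^2\to\mathcal R(u)$. By (4.3),
$$\limsup_N\mathbb E\sum_i(x_i^{(N)}+u)^{-2}\le\frac2u\Big(\sqrt{\mathcal R(u/2)}+\sqrt{\mathcal R(u)}\Big).$$
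As $u\to0$ the right side is $O(u^{-3/2})$, so $\limsup\mathbb P(x_1^{(N)}\le u)=O(u^{1/2})$. As $u\to\infty$ it is $O(u^{-1/2})$, so the points beyond $u$ contribute little to the $\ell^2$ norm. Since the sequences $(1/x_i^{(N)})_i$ decrease, they are tight in $\ell^2$. Tightness of $S_N(0)$ then follows from that of $S_N(1)$.

By (4.1), $S_N(u)$ has bounded exponential moments. So its moments converge, and (4.1) and (4.3) give (4.6).

At finite $N$, condition on the points beyond $L$. The others have density proportional to $\Delta^2$ times a product weight. This weight is the finite $N$ version of (4.7), up to a factor $e^{O(N/\omega^2)}$. The weight (4.7) and the points in $[0,L]$ are continuous functions on our subset of $\mathbb R\times\ell^2$ wherever no point equals $L$. So the invariance passes to the limit. ∎

We shall use a theorem of Molag and Stevens [25, Theorem 1.1]. *Let $0<t_1<t_2<\cdots$ with $t_n/n^2\to\pi^2$. Consider the orthogonal polynomial ensemble on $[0,L]$ with $\#\{t_n\le L\}$ points and weight $\prod_{t_n>L}(1-x/t_n)^2$. As $L\to\infty$, its kernel converges to the Bessel kernel of index $0$, uniformly on compact subsets of $(0,\infty)^2$.*

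**Lemma 4.2.** *In Lemma 4.1 let $\lambda_1=0$, and write $\lambda=\lambda_{-1}$. Then $S(u)=c+\sum(x_i+u)^{-1}$ for $u\ge0$, with a non-random $c$ such that $c^2=\lambda_0$. If $\lambda=0$ there are no points. If $\lambda>0$, then $c\ge0$, and:*

- *if $c=0$, then $\{\lambda x_i\}$ is distributed as $\{\mathfrak b_i\}$;*
- *if $c>0$, the number $M$ of points has mean $\lambda/2c$ and takes at most two adjacent values. Given $M$, the $2cx_i$ are distributed as the eigenvalues of $G_0^\dagger G_0$.*

*Proof.* As $u\to\infty$, $S(u)$ decreases and is bounded in $L^2$. So it converges almost surely and in $L^2$ to some $c$. By (4.6), $c$ is non-random and $c^2=\lambda_0$. Monotone convergence gives $T(u):=S(u)-c=\sum(x_i+u)^{-1}$. Since $T(u/2)\le2T(u)$, (4.6) yields
$$2c\,\mathbb ET+\mathbb ET^2=\frac\lambda u,\qquad\mathrm{Var}\,T\le\frac2u\,\mathbb ET.\tag{4.8}$$
In particular $\mathbb ET^2\le o(1)\,\mathbb ET$ as $u\to\infty$. If $c<0$, this forces $T=0$ and $\lambda=0$. If $c\ge0$ and $\lambda=0$, then again $T=0$. Assume from now on that $\lambda>0$. The weight (4.7) reduces to $e^{-2cx}\prod_{x_j>L}(1-x/x_j)^2$.

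*The case $c=0$.* By (4.8), $\sqrt u\,T(u)$ has second moment $\lambda$ and variance $O(u^{-1/2})$. The Borel–Cantelli lemma along $u=j^4$, and monotonicity, give $\sqrt u\,T(u)\to\sqrt\lambda$ almost surely. The Tauberian theorem for Stieltjes transforms [26, Theorem 1.7.4] gives $\#\{x_i\le u\}\sim\frac2\pi\sqrt{\lambda u}$. That is, $4\lambda x_n/n^2\to\pi^2$.

The points are distinct, by the invariance in Lemma 4.1. The same invariance writes the Laplace functional of a compactly supported test function as an average of Fredholm determinants of the kernels in the Molag–Stevens theorem. Let $L\to\infty$ and use bounded convergence.

*The case $c>0$.* Since $uT(u)$ increases to $M$, (4.8) gives $\mathbb EM=\lambda/2c$. For $L$ beyond the last point, $\chi_L(x)=e^{-2cx}$. Letting $L\to\infty$ gives the Laguerre law of the points given $M$.

It remains to restrict $M$. Work at finite $N$ in the variable $x$, with $I=[0,L]$, and let $\|\cdot\|$ be the weighted $L^2$ norm of the gas. Let $\pi_1\ge\pi_2\ge\cdots$ be the eigenvalues of the form $\|P\|_I^2$ relative to $\|P\|^2$ on polynomials of degree less than $N$. They are the Bernoulli means for the number of points in $I$. Put
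$$\eta=L^2\,\mathbb E\sum_{x_i^{(N)}>L}(x_i^{(N)})^{-2}.$$

In the span of the first $j+1$ eigenvectors, the polynomials with $P(0)=0$ form a space of dimension at least $j$. For these,
$$\|LP/x\|_I^2\ge\pi_{j+1}\|P\|^2,\qquad\|LP/x\|_{I^c}^2\le\eta\,\|P\|^2.$$
The second bound holds because $|P|^2$ times the weight is at most $\|P\|^2$ times the one-point density. The min-max principle gives $\pi_j\ge\pi_{j+1}/(\pi_{j+1}+\eta)$, that is,
$$\pi_{j+1}(1-\pi_j)\le\eta\,\pi_j.$$

Suppose $\eta\le1/4$, and let $j_0$ be the first index with $\pi_{j_0}<1-\sqrt\eta$. Then $\pi_{j+1}\le\sqrt\eta\,\pi_j$ for $j\ge j_0$. So the number of points in $I$ is $j_0-1$ or $j_0$, except with probability $O\big(\sqrt\eta\,(1+\sum\pi_j)\big)$.

The statistics whose means are $\sum\pi_j$ and $\eta$ are bounded by a multiple of $S_N(1/2)-S_N(1)$, so they are uniformly integrable. Hence $\lim_N\sum\pi_j\le\mathbb EM$ and $\lim_N\eta\le\mathbb E\#\{x_i>L\}$. The last quantity tends to $0$ as $L\to\infty$, which proves the claim. ∎

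### 4.3 Proof of Theorem 1

We pass to subsequences and use Skorokhod's representation, so that the singular value data converge almost surely. Section 3 then applies conditionally on the singular values. The limits found will not depend on the subsequence.

*The case $\nu_N\to\infty$.* Take $\omega=N\nu_N$, so that $\mathcal R(u)=1/u$. For the matrix $\sqrt{\nu_N}\,\phi$ we have $a_i/N=1/x_i^{(N)}$ and $\sum a_i/N=S_N(0)+o(1)$. By Lemma 4.2 and Proposition 3.1, the limit is the mixture $\Xi(0,(1/\mathfrak b_i))$. This does not depend on the potential. Taking $V_N(\sigma)=\sigma$ identifies it as the Ginibre process.

*The process $\Xi_\tau$.* Let $\mu_i$ be the eigenvalues of $G_0^\dagger G_0$. Divide (1.4) by $\det G_0$ and use the singular value decomposition of $G_0$. Comparison with (3.1) gives
$$\Xi_{M,\theta}=\Xi\big(1,(\theta/\mu_i)\big)\quad\text{in law}.\tag{4.9}$$
The Gaussian case of the previous paragraph, with $N=M$, shows that $(1/M\mu_i)$ converges to $(1/\mathfrak b_i)$ jointly with its sum, hence in $\ell^1$. By continuity, $\Xi_\tau$ exists and equals $\Xi(1,(\tau/\mathfrak b_i))$.

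Now $\Xi(0,(\tau/\mathfrak b_i))$ is the Ginibre process of density $\tau/\pi$, for which the sum in (3.3) has mean $\tau r^2$. So for $\Xi_\tau$ it has mean $\tau r^2/(1-r^2)$. Differentiating in $\log r^2$ gives (1.5).

*The case $\nu_N\to\nu<\infty$.* Take $\omega=N$, so that $\mathcal R(u)=Q(0)+\nu/u$. We must identify the constant $c$ of Lemma 4.2.

For fixed $y$, $s_N(y)$ tends to $s(y)=\frac12V'(-y)+\langle(\sigma+y)^{-1}\rangle$, and (4.4) gives $s(y)^2=Q(-y)$. Letting $y\to0$ shows that $\langle\sigma^{-1}\rangle<\infty$, and that $c_0=\frac12V'(0)+R^{-2}$ satisfies $c_0^2=Q(0)=c^2$. If $Q(0)=0$, then $c=c_0$.

Suppose $Q(0)>0$. The left inequality in (4.4) bounds $s_N$ on $[1/2N,1]$. The right one then gives $s_N^2\ge Q(0)/2$ on $[L/N,1/L]$, for large fixed $L$ and large $N$. So $s_N$ has the same sign at the two ends of this interval. These end values tend to $\mathbb ES(L)$ and $s(1/L)$, which tend to $c$ and $c_0$ as $L\to\infty$. Hence in all cases
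$$c=c_0=\frac{\theta}{2R^2}.$$

It follows that
$$\sum_i\frac{a_i}N=S_N(0)-\tfrac12V_N'(0)\to R^{-2}+\sum_i\frac1{x_i}.$$
By Proposition 3.1, the points $z_i/R$ converge to $\Xi(1,(R^2/x_i))$. Since $\nu/2c=\tau/\theta$, Lemma 4.2 and (4.9) give the three alternatives. ∎

## 5. The Two Critical Windows

Let $V$ be regular critical and $V_N=(1-\delta)V$ with $\delta\to0$. The limiting Green's function is
$$F(w)=\tfrac12V'(w)-h(w)\sqrt{w(w-b)}.$$
Thus $R^{-2}=-\frac12V'(0)$, so $\theta=0$. The limit of (4.2) shows that $Q(w)=h(w)^2w(w-b)$ and that $\ell:=\sqrt{\nu_N/N}$ tends to $0$. Put $q_N=Q_N(0)$. As $y\to0$ and $N\to\infty$,
$$Q_N(-y)=q_N+(\kappa^2+o(1))\,y.\tag{5.1}$$
In the Appendix we prove
$$q_N=-2h(0)\,\delta+o(|\delta|)+O(\ell^2+N^{-1}).\tag{5.2}$$

### 5.1 The Order Parameter

**Lemma 5.1.** *If $\delta=O(N^{-2/3})$, then $\ell$ and $q_N$ are $O(N^{-2/3})$. If $N^{2/3}\delta\to+\infty$, then $\nu_N\sim N\delta^2/b$ and $q_N=O(\delta)$.*

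*Proof.* We first show that, along any subsequence,
$$N^{2/3}\ell\to\infty\ \text{ and }\ q_N=O(\ell)\quad\Longrightarrow\quad q_N/\ell\to-2\kappa.\tag{5.3}$$
We may assume that $q_N/\ell\to q$. Put $f_N(u)=\ell^{-1/2}s_N(\ell u)$. On compact subsets of $(0,\infty)$, $f_N$ is continuous and within $O(\ell^{1/2})$ of a decreasing function. It is bounded there, by the left inequality in (4.4). The right side of (4.4), divided by $\ell$, is then $O(1/(N\ell^{3/2}))\to0$. So
$$f_N(u)^2\to q+\kappa^2u+1/u$$
locally uniformly. If this limit had no zero, $f_N$ would eventually have constant sign on each compact interval, and the limit would be monotone. It is not monotone. So its minimum $q+2\kappa$ is zero, which proves (5.3).

Let $\delta=O(N^{-2/3})$. If $N^{2/3}\ell\to\infty$ along a subsequence, (5.2) gives $q_N=o(\ell)$, contradicting (5.3). So $\ell=O(N^{-2/3})$, and (5.2) bounds $q_N$.

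Let $N^{2/3}\delta\to\infty$. The left inequality in (4.4) at $y=\ell/\kappa$ gives $q_N\ge-(2\kappa+o(1))\ell$. With (5.2), this yields $\delta=O(\ell)$ and then $q_N=O(\ell)$. Now (5.2) and (5.3) give $\kappa\ell\sim h(0)\delta$, that is, $\ell\sim\delta/\sqrt b$. ∎

### 5.2 Proof of Theorem 2

*Parts (c) and (d).* Lemma 5.1 gives $\nu_NR^2\sim\tau_N$, so Theorem 1 applies with $\theta=0$. The pivots of $1+\sum(\tau/\mathfrak b_i)\xi_i\xi_i^\dagger$ are finite and exceed $1$. Hence the locally finite process $\Xi_\tau$ has its smallest modulus in $(0,1)$, and $r_{\min}/R$ converges to it.

*The singular values in part (b).* Take $\omega=N^2\delta^2/b$, so that $\omega\gg N^{2/3}$. Then $N^2q_N/\omega^2=O(N^{-2}\delta^{-3})\to0$ and $N^2/\omega^3\to0$. So (4.5) holds with $\mathcal R(u)=1/u$. By Lemma 4.2, the limit is $x_j=\mathfrak b_j$, with $S(0)=\sum1/\mathfrak b_j$.

*The singular values in part (a).* Take $\omega=(\kappa N)^{2/3}$. By Lemma 5.1 and (5.1), every subsequence has a further one along which (4.5) holds with $\lambda_1=1$.

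We now use Claeys and Kuijlaars [17, Theorem 1.2 and Eq. (3.3)]. For regular critical $V$, they show that the kernel of the points $\omega\sigma_i$ converges, locally uniformly on $(0,\infty)^2$, to a kernel that depends only on $s$. For $V=\frac12(\sigma-2)^2$ we have $\kappa=1$ and $b=4$. The gas is then a GUE with lower edge $-\delta+O(\delta^2)$, conditioned to be positive. So for every $V$ the limit is $x_j=-s-\mathfrak a_j$, conditioned on $x_1>0$.

By (4.6), as $u\to\infty$ we have $\mathrm{Var}\,S(u)=O(u^{-1/2})$ and $(\mathbb ES(u))^2=u+O(1)$. Since $S$ decreases, $S(u)+\sqrt u\to0$ in $L^2$. Therefore the limit $c$ in the theorem exists and equals $S(0)$.

*The eigenvalues in parts (a) and (b).* In both cases $\epsilon=\omega R^2/N$. We have $\epsilon\to0$, $N\epsilon^2\to\infty$ and $\delta/\epsilon\to0$. In the notation of Section 3.2,
$$\alpha_i^{(N)}=\frac1{x_i^{(N)}}-\frac1{N\epsilon},\qquad\sum_i\alpha_i^{(N)}=S_N(0)-\frac\delta\epsilon.$$
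The vector with $N$ entries $1/(N\epsilon)$ has $\ell^2$ norm tending to $0$. So, in a Skorokhod representation, (3.4) holds almost surely with $\alpha_j=1/x_j$, $c=S(0)$ and $v=0$.

Since $\Psi'/\Psi=S$, the threshold $y_*=S(\infty)$ is $-\infty$ in (a) and $0$ in (b). Propositions 3.2 and 3.3, applied conditionally on the singular values, complete the proof. ∎

## 6. The Quartic and Sextic Ensembles

### 6.1 The Quartic Ensemble

Let $V_N(\sigma)=-2\mu^2\sigma+g\sigma^2$ with $\mu^2,g>0$. This is the example simulated in [2]. Put
$$R^2=\frac{\mu^2}{2g},\qquad\delta=1-\frac{\mu^4}{2g}.$$
The matrix $\phi/R$ has potential $(1-\delta)(\frac12\sigma^2-2\sigma)$. So when $\delta\to0$, Theorem 2 applies with
$$s=\lim N^{2/3}\delta,\qquad\tau_N=\tfrac14N\delta^2,$$
and $\epsilon=N^{-1/3}$ in part (a). In particular, exactly at the critical coupling $\mu^2=\sqrt{2g}$,
$$\lim_{N\to\infty}\mathbb P\Big(1-\sqrt{2g}\;r_{\min}^2\le\frac{y\log N}{3N^{1/3}}\Big)=\frac{F_2(-1/y)}{F_2(0)},\qquad y>0.\tag{6.1}$$

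### 6.2 The Sextic Ensemble

In the mechanism described in [2], the annulus ends when the lowest branch point of $F$ reaches the origin. The third alternative of Theorem 1 is a different mechanism, in which a new well at the origin begins to fill. We show that it occurs when $V$ is cubic in $\sigma$.

Fix $0<a<b$. For $w_0\in(0,a)$, put
$$F(w)=\tfrac12V'(w)-C\,(w-w_0)\sqrt{(w-a)(w-b)},$$
where $C>0$ and the quadratic $V'$ are fixed by $F(w)\sim1/w$. This is the Green's function of a probability density on $[a,b]$. Its effective potential, normalized to vanish on $[a,b]$, is positive beyond $b$. On $[0,a]$ it equals
$$\Phi(\sigma)=2C\int_\sigma^a(w-w_0)\sqrt{(a-w)(b-w)}\,dw.$$
Let $w_*$ be the mean of $w$ on $[0,a]$ for the weight $\sqrt{(a-w)(b-w)}$. At $w_0=w_*$ we have $\Phi(0)=0$ and $\Phi>0$ on $(0,a)$. So this density is the equilibrium one, and
$$\theta=2R^2\big(\tfrac12V'(0)-F(0)\big)=2R^2Cw_*\sqrt{ab}>0.$$

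For fixed $w_0<w_*$, $\Phi$ is positive on $[0,a)$, so $\sigma_1$ stays away from $0$. If $\nu_N$ had a limit point in $(0,\infty]$, Lemma 4.2, applied as in Section 4.3, would give $\sigma_1=O(1/N)$ with positive probability. Hence $\nu_N\to0$.

For fixed $w_0$ slightly above $w_*$, we claim that $\nu_N\to\infty$. By continuity, $Q>0$ on an interval $[0,\eta]$ and $\Phi\ge0$ on $[\eta,\infty)$, with $\eta$ independent of $w_0$. If $\nu_N/N\to0$, the limit of (4.2) shows that $\tilde\rho$ vanishes on $[0,\eta]$. It is then the equilibrium density on $[\eta,\infty)$, which is the density above. This contradicts $\Phi(0)<0$, so $\lim\nu_N/N>0$.

Since $\nu_N$ is continuous in $w_0$, for every $\nu>0$ there are values $w_0(N)\to w_*$ with $\nu_N\to\nu$. Along them, the eigenvalues in the hole converge to the zeros of (1.4). Every size $M\ge1$ is obtained, by choosing $\nu R^2=M\theta$.

## Appendix. Proof of (5.2)

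Choose nested ellipses $\Gamma_1,\Gamma_2,\Gamma_3$ with foci $0$ and $b$, whose conformal radii increase in geometric progression. Take them so small that $h$ has no zero on or inside $\Gamma_3$. Write $\|\cdot\|_j$ for the supremum on $\Gamma_j$, and fix $b'>b$ inside $\Gamma_1$. The event $\sigma_N>b'$ has exponentially small probability. The function
$$\psi(w)=\mathbb E[F_N(w)\mid\sigma_N\le b']-F(w)$$
is analytic off $[0,b']$, is $O(w^{-2})$ at infinity, and satisfies $\|\psi\|_1\to0$.

Let $w\in\Gamma_2$ be at distance at least $1/N$ from the positive axis. Then $\mathbb EF_N-F-\psi$ is exponentially small, and $\mathbb E|F_N-\mathbb EF_N|^2=O(1/N)$ by (4.1). So (4.2) reads
$$Q_N-Q=-2h\sqrt{w(w-b)}\,\big(\psi+\tfrac\delta2V'\big)+\mathcal E,\tag{A.1}$$
where $\mathcal E=(\psi+\frac\delta2V')^2+\ell^2/w+O(1/N)$. On the remaining arc, which has length $O(1/N)$, define $\mathcal E$ by (A.1). It is bounded there. Thus
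$$\oint_{\Gamma_2}|\mathcal E|\,|dw|=O(\varrho),\qquad\varrho=\|\psi\|_2^2+\delta^2+\ell^2+N^{-1}.$$

Divide (A.1) by $h(w)(w-w')$ with $w'\in\Gamma_3$, and integrate over $\Gamma_2$. The left side gives zero. By Cauchy's formula for the exterior, the term in $\psi$ gives a non-zero constant times $\sqrt{w'(w'-b)}\,\psi(w')$. Hence $\|\psi\|_3=O(|\delta|+\varrho)$. The three circles theorem gives
$$\|\psi\|_2^2\le\|\psi\|_1\|\psi\|_3=o(|\delta|+\varrho),$$
and so $\varrho=o(|\delta|)+O(\ell^2+N^{-1})$.

Finally, divide (A.1) by $2wh(w)$ and integrate again:
$$\frac{q_N}{2h(0)}=-\frac1{2\pi i}\oint_{\Gamma_2}\frac{\sqrt{w(w-b)}}w\,\big(\psi+\tfrac\delta2V'\big)\,dw+O(\varrho).$$
The term in $\psi$ vanishes, by its decay at infinity. In the other term write $\frac12V'=F+h\sqrt{w(w-b)}$. The second summand gives the integral of a polynomial, and the first gives $-\delta$ because $F\sim1/w$. This proves (5.2). ∎
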